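# A Short Proof of the State-Description Lower Bound for the Discrete Memoryless Relay Channel with Noncausal State at the Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source communicates with a destination over a relay channel governed by an i.i.d. state, which the source alone knows, noncausally. For finite alphabets, Zaidi, Shamai, Piantanida and Vandendorpe bounded the capacity from below by describing the state to the relay and to the destination. Their proof combines multiple descriptions, Gel'fand–Pinsker coding, Marton coding and sliding-window decoding. We prove the full bound by random binning. The analysis consists of a union bound, one expectation and the inequality $1/x\ge 2-x$, and the only coding theorem it uses is Shannon's. The proof also shows that the bound remains valid without its positivity condition and without the nonpositive correction term in two of its constraints.

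## I. Introduction

In the state-dependent relay channel (RC) with informed source, a source sends a message to a destination with the assistance of a relay. The channel law depends on a memoryless state. The source sees the whole state sequence before transmission starts, while the other two terminals see only their channel outputs. To cooperate against the state, the relay must therefore learn something about it through the channel.

The single-user channel with an informed encoder is solved in [3], and decode-and-forward (DF) relaying is introduced in [4]. Relay channels with other patterns of state knowledge are studied in [5], [6]. For the informed source, the main result of Zaidi, Shamai, Piantanida and Vandendorpe [1, Theorem 1] is a lower bound with six auxiliary random variables.

That bound is proved in [2, Section III-A and Appendix A], and we know of no other proof. The construction uses two description codebooks and four layered channel codebooks. Encoding requires a multiple-description covering step, two Gel'fand–Pinsker covering steps and a Marton mutual-covering step. The descriptions travel two blocks early, and the destination decodes over a sliding window.

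In this paper we give a shorter proof, for finite channel and auxiliary alphabets. Written in entropies, the rate and its three constraints yield a single inequality for three explicit binning rates, namely (5) below. We bin consecutive blocks jointly, in such a way that this inequality is all the encoder needs. The relay and the destination then perform Slepian–Wolf decoding, one block at a time. No covering lemma, second-moment estimate or elimination of auxiliary rates is required. The input-description bound and the Gaussian results of [1] are not treated here.

The general techniques come from earlier work. Building a code from bin indices of nested sets of variables, with an encoder that samples from a bin, is the method of Yassaee, Aref and Gohari [7], who also apply it to noisy network coding. Bounding the probability of correct decoding through the convexity of $1/x$ is due to the same authors [8]. Backward encoding with a start-up phase is used in distributed decode–forward [9], and backward decoding in [10]. Our contribution is the reformulation (5) and the binning pattern that matches it. We invoke no theorem of [1], [2] or [7]–[10], and no general network coding theorem such as those of [11], [12].

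## II. System Model and Definitions

All alphabets are finite, and logarithms are to base 2. The channel is memoryless with law $W_{Y_2,Y_3|X_1,X_2,S}$. Here $X_1$ and $X_2$ are the inputs of the source and the relay, and $Y_2$ and $Y_3$ are the outputs at the relay and the destination. The states are i.i.d. with law $Q_S$ and are independent of the uniformly distributed message.

In a code of length $m$, the source input $X_1^m$ is a function of the message and $S^m$. The relay input at time $t$ is a function of $Y_2^{t-1}$, and the destination estimates the message from $Y_3^m$. A rate $R$ is achievable if there are codes with at least $2^{mR}$ messages whose average error probability tends to zero as $m\to\infty$. The capacity $\mathcal C$ is the supremum of the achievable rates.

Boldface denotes sequences of length $n$, and $P(\mathbf x|\mathbf y)$ denotes a product law. A tuple of sequences is *typical* if each of its sub-tuples $\mathbf x$ satisfies $|-\frac1n\log P(\mathbf x)-H(X)|\le\epsilon$. By the law of large numbers, an i.i.d. tuple is typical with probability tending to one. Every typical pair $(\mathbf x,\mathbf y)$ satisfies

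$$
2^{-n(H(X|Y)+2\epsilon)}\le P(\mathbf x|\mathbf y)\le 2^{-n(H(X|Y)-2\epsilon)}. \tag{1}
$$

In particular, at most $2^{n(H(X|Y)+2\epsilon)}$ sequences $\mathbf x$ are typical with a given $\mathbf y$.

We use Shannon's channel coding theorem in the following form [13, Chapter 7]: at every rate below its capacity, a discrete memoryless channel has codes whose maximal error probability tends to zero.

## III. The Discrete Memoryless RC with Informed Source

**Theorem 1.** *Consider a joint law on finite alphabets of the form*

$$
P=Q_S\,P_{\hat S_R,\hat S_D|S}\,P_{V|\hat S_R}\,P_{U,U_R,U_D,X_1|V,S,\hat S_R,\hat S_D}\,P_{X_2|V,\hat S_R}\,W_{Y_2,Y_3|X_1,X_2,S}. \tag{2}
$$

*Write $T=(S,\hat S_R,\hat S_D)$ and*

$$
\begin{aligned}
\Delta_R&=I(U_R;Y_2,\hat S_R|U,V)-I(U_R;T|U,V),\\
\Delta_D&=I(U_D;Y_3,\hat S_D|U,V)-I(U_D;T|U,V).
\end{aligned}
$$

*Suppose that*

$$
\begin{aligned}
I(S;\hat S_R)&\le\Delta_R,\\
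I(S;\hat S_D)&\le\Delta_D,\\
I(S;\hat S_R,\hat S_D)+I(\hat S_R;\hat S_D)&\le\Delta_R+\Delta_D-I(U_R;U_D|U,V,T).
\end{aligned} \tag{3}
$$

*Then $\mathcal C\ge R^*$, where*

$$
\begin{aligned}
R^*=\min\{\,&I(U;Y_2|V,\hat S_R)-I(U;S,\hat S_D|V,\hat S_R),\\
&I(U,V;Y_3|\hat S_D)-I(U,V;S,\hat S_R|\hat S_D)\,\}.
\end{aligned} \tag{4}
$$

*Remark 1.* Theorem 1 of [1] maximizes the same rate (4) over the same family (2), under more restrictive conditions. It adds the nonpositive term

$$
\min\{0,\ I(U;Y_3,\hat S_D|V)-I(U;T|V)\}
$$

to the right side of the last two constraints in (3), and it requires $I(V;Y_3,\hat S_D)>I(V;\hat S_R)$. Every law admitted there is admitted here, so that theorem follows at full strength. We do not claim that the maximum becomes strictly larger.

*Remark 2.* The idea of the scheme is the following. The source selects sequences whose bin indices equal values agreed on in advance, so both receivers know these indices without being told. Some indices of block $i$ also depend on block $i+1$. The relay reads them forward, to learn the pair $(V,\hat S_R)$ that generates its next input. The destination reads backward, and recovers $\hat S_D$ together with the other sequences of the block it describes. Thus $\hat S_D$ is never sent in a separate block, which removes the obstacle to backward decoding noted in [2, Remark 3].

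*Remark 3.* The source looks ahead over all blocks, and the destination waits for the last one. The look-ahead and the delay are longer than in [2], but the model permits both.

**Proof of Theorem 1.** We may assume $R^*>0$. The proof occupies Sections III-A to III-D.

### A. Binning Rates

Group the auxiliary variables as

$$
K=(V,U),\qquad A_R=(\hat S_R,U_R),\qquad A_D=(\hat S_D,U_D),\qquad Z=(K,A_R,A_D),
$$

and let $G=(V,\hat S_R)$ be the part of $Z$ that generates $X_2$. For $J\subseteq\{R,D\}$ write $A_J=(A_j)_{j\in J}$, and define $\hat S_J$ and $U_J$ in the same way. Set

$$
\begin{aligned}
\rho_0&=\max\{H(V|\hat S_R)+H(U|G,Y_2),\ H(K|\hat S_D,Y_3)\},\\
\rho_R&=H(\hat S_R)+H(U_R|K,\hat S_R,Y_2),\\
\rho_D&=H(\hat S_D)+H(U_D|K,\hat S_D,Y_3).
\end{aligned}
$$

We claim that

$$
R^*+\rho_0+\sum_{j\in J}\rho_j\le H(K,A_J|S)\qquad\text{for every }J\subseteq\{R,D\}. \tag{5}
$$

The two terms in (4) are $H(U|V,T)-H(U|G,Y_2)$ and $H(K|T)-H(K|\hat S_D,Y_3)$. By (2), $H(K|T)=H(V|\hat S_R)+H(U|V,T)$. Hence

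$$
R^*+\rho_0=H(K|T).
$$

Next, $\Delta_j=H(U_j|K,T)+H(\hat S_j)-\rho_j$. The constraints (3) are therefore the cases $J=\{R\},\{D\},\{R,D\}$ of

$$
\sum_{j\in J}H(\hat S_j)-H(\hat S_J|S)\le H(U_J|K,T)+\sum_{j\in J}\big(H(\hat S_j)-\rho_j\big),
$$

and the case $J=\emptyset$ is trivial. Combining the last two displays gives

$$
R^*+\rho_0+\sum_{j\in J}\rho_j\le H(\hat S_J|S)+H(K|T)+H(U_J|K,T).
$$

Replacing $T$ by $(S,\hat S_J)$ can only increase the right side, and the chain rule then turns it into $H(K,A_J|S)$. This proves (5).

### B. Coding Scheme

Fix $0<R<R^*$ and put $\epsilon=(R^*-R)/9$. We use $B$ blocks of length $n$, with $B$ fixed as $n\to\infty$. Let

$$
M_W=\lceil2^{nR}\rceil,\qquad M_0=\lceil2^{n\rho_0}\rceil,\qquad M_j=\lceil2^{n(\rho_j+3\epsilon)}\rceil\quad(j=R,D),
$$

and $N=M_WM_0M_RM_D$. The message is $(w_1,\dots,w_B)\in\{1,\dots,M_W\}^B$.

A prime marks a variable of the next block. Typicality refers to the law $P$ extended by an independent copy $G'=(V',\hat S_R')$ of $G$.

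**Binning.** For each block $i$, give every pair $(\mathbf z,\mathbf g')$ the label

$$
h_i(\mathbf z,\mathbf g')=\big(h_{W,i}(\mathbf k),\ h_{0,i}(\mathbf k,\mathbf v'),\ h_{R,i}(\mathbf k,\mathbf a_R,\mathbf g'),\ h_{D,i}(\mathbf k,\mathbf a_D)\big).
$$

The four maps have ranges of sizes $M_W,M_0,M_R,M_D$. All values of all maps are drawn independently and uniformly.

Independently, draw indices $f_{0,i},f_{R,i},f_{D,i}$ uniformly from the last three ranges, and draw a dummy sequence $\mathbf g_{B+1}$ i.i.d. from $P_G$. The maps, these indices and $\mathbf g_{B+1}$ are known to all terminals.

**Source.** Before transmitting, the source works through $i=B,\dots,1$. It draws $\mathbf z_i$ from $P(\cdot|\mathbf s_i)$ conditioned on

$$
h_i(\mathbf z_i,\mathbf g_{i+1})=(w_i,f_{0,i},f_{R,i},f_{D,i}). \tag{6}
$$

If this condition has probability zero, it takes a fixed default. The choice of $\mathbf z_i$ determines $\mathbf g_i$. In block $i$ the source sends $\mathbf x_{1,i}$, drawn from $P(\cdot|\mathbf z_i,\mathbf s_i)$.

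**Relay.** Until Section III-D, assume that the relay is told $\mathbf g_1$. In block $i$ it sends $\mathbf x_{2,i}$, drawn from $P(\cdot|\mathbf g_i)$. It then looks for the unique $(\mathbf u,\mathbf u_R,\mathbf g')$ that is typical with $(\mathbf g_i,\mathbf y_{2,i})$ and that, together with $\mathbf g_i$, has indices $f_{0,i}$ and $f_{R,i}$. It uses this $\mathbf g'$ as $\mathbf g_{i+1}$.

**Destination.** The destination works through $i=B,\dots,1$. It looks for the unique $(\mathbf k,\mathbf a_D)$ that is typical with $\mathbf y_{3,i}$ and that, together with $\mathbf v_{i+1}$, has indices $f_{0,i}$ and $f_{D,i}$. It outputs $\hat w_i=h_{W,i}(\mathbf k)$ and uses the first component of $\mathbf k$ as $\mathbf v_i$.

A decoder that finds no unique candidate continues with a fixed default.

### C. Analysis of the Probability of Error

A *trajectory* is a list

$$
\omega=\big((\mathbf s_i,\mathbf z_i,\mathbf x_{1,i},\mathbf x_{2,i},\mathbf y_{2,i},\mathbf y_{3,i})_{i=1}^B,\ \mathbf g_{B+1}\big).
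$$

Let $P(\omega)$ be its probability when all letters are i.i.d. according to (2). In this subsection, $\Pr$ and $\mathbb E$ refer to the experiment in which $\omega$ has this i.i.d. law and is *independent of the maps* $h$.

Call $\omega$ typical if, for every $i$, block $i$ is typical jointly with $\mathbf g_{i+1}$. Call $(\omega,h)$ *good* if $\omega$ is typical and, in every block $i$, both decoders return the true sequences when given true inputs. The true inputs are $(\mathbf g_i,\mathbf y_{2,i})$ for the relay and $(\mathbf v_{i+1},\mathbf y_{3,i})$ for the destination, with the indices defined from $\omega$ by (6).

**Change of measure.** Define

$$
\Lambda_i=N\sum_{\mathbf z}P(\mathbf z|\mathbf s_i)\,\mathbb 1\{h_i(\mathbf z,\mathbf g_{i+1})=h_i(\mathbf z_i,\mathbf g_{i+1})\},\qquad \Lambda=\prod_{i=1}^B\Lambda_i .
$$

Thus $\Lambda_i/N$ is the normalizing constant in the source's draw of $\mathbf z_i$. It is positive whenever $P(\omega)>0$.

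Fix a good pair $(\omega,h)$. Consider the event that the actual scheme, run with the maps $h$, produces $\omega$ and that (6) holds for all $i$. On this event the relay holds the true $\mathbf g_i$ in every block, by forward induction. The destination recovers every $w_i$, by backward induction. The right sides of (6) are independent and uniform on $N$ values, so the event has probability

$$
P(\mathbf g_{B+1})\prod_{i=1}^B\frac{P(\mathbf s_i)}{N}\,\frac{P(\mathbf z_i|\mathbf s_i)}{\Lambda_i/N}\,P(\mathbf x_{1,i}|\mathbf z_i,\mathbf s_i)\,P(\mathbf x_{2,i}|\mathbf g_i)\,W(\mathbf y_{2,i},\mathbf y_{3,i}|\mathbf x_{1,i},\mathbf x_{2,i},\mathbf s_i).
$$

By (2), this equals $P(\omega)/\Lambda$. Sum over these disjoint events, average over $h$, and use $1/x\ge2-x$ for $x>0$. The probability $P_c$ that the actual scheme decodes correctly satisfies

$$
P_c\ \ge\ \mathbb E\big[\mathbb 1_{\rm good}/\Lambda\big]\ \ge\ 2\Pr(\text{good})-\mathbb E\big[\mathbb 1_{\rm good}\,\Lambda\big]. \tag{7}
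$$

To bound the two terms, fix a typical $\omega$, so that only the maps are random.

**First term.** A decoder given true inputs can fail only if a wrong typical candidate has the same indices as the true one. In each block there are four kinds of wrong candidates. For each kind we name the maps that must collide on distinct arguments, and we bound the entropy that counts the candidates through (1).

1. At the relay, with $(\mathbf u,\mathbf v')$ correct, $h_{R,i}$ must collide, and
$$H(U_R,\hat S_R'|G,Y_2,U,V')=H(U_R|K,\hat S_R,Y_2)+H(\hat S_R|V)\le\rho_R.$$

2. At the relay, with $(\mathbf u,\mathbf v')$ wrong, $h_{0,i}$ and $h_{R,i}$ must collide, and
$$H(U,U_R,G'|G,Y_2)=H(V|\hat S_R)+H(U|G,Y_2)+\rho_R\le\rho_0+\rho_R.$$

3. At the destination, with $\mathbf k$ correct, $h_{D,i}$ must collide, and
$$H(A_D|K,Y_3)\le\rho_D.$$

4. At the destination, with $\mathbf k$ wrong, $h_{0,i}$ and $h_{D,i}$ must collide, and
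$$H(K,A_D|Y_3)\le H(K|\hat S_D,Y_3)+\rho_D\le\rho_0+\rho_D.$$

In each case, let $\rho$ be the final bound. There are at most $2^{n(\rho+2\epsilon)}$ candidates, and each collides with probability at most $2^{-n(\rho+3\epsilon)}$. The union bound gives

$$
\Pr(\text{good})\ge\Pr(\omega\text{ is typical})-4B\,2^{-n\epsilon}\longrightarrow1. \tag{8}
$$

**Second term.** Consider a sequence $\mathbf z=(\mathbf k,\mathbf a_R,\mathbf a_D)$ in the sum defining $\Lambda_i$. If $\mathbf k\ne\mathbf k_i$, all four maps must collide, which has probability $1/N$. These sequences together contribute at most $1$ to $\mathbb E[\Lambda_i|\omega]$.

If $\mathbf k=\mathbf k_i$, let $J=\{j\in\{R,D\}:\mathbf a_j=\mathbf a_{j,i}\}$. The labels then agree with probability $M_WM_0\prod_{j\in J}M_j\,/N$. The sequences with a given $J$ have total weight at most $P(\mathbf k_i,\mathbf a_{J,i}|\mathbf s_i)$. Hence

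$$
\mathbb E[\Lambda_i|\omega]\le1+\sum_{J\subseteq\{R,D\}}M_WM_0\Big(\prod_{j\in J}M_j\Big)P(\mathbf k_i,\mathbf a_{J,i}|\mathbf s_i).
$$

By (1), (5) and $\lceil x\rceil\le2x$ for $x\ge1$, each of the four summands is at most

$$
16\cdot2^{n(R-R^*+8\epsilon)}=16\cdot2^{-n\epsilon}.
$$

Given $\omega$, the $\Lambda_i$ are independent, because different blocks use independent maps. Since $\omega$ is typical in every good pair,

$$
\mathbb E\big[\mathbb 1_{\rm good}\,\Lambda\big]\le\big(1+64\cdot2^{-n\epsilon}\big)^B\longrightarrow1. \tag{9}
$$

Inequalities (7)–(9) show that $P_c\to1$.

### D. Starting the Relay

It remains to deliver $\mathbf g_1$. Write $W(y_2|x_1,x_2,s)$ for the marginal channel to the relay. Suppose it did not depend on $x_1$ for any $x_2$ and any $s$ with $Q_S(s)>0$. Then, by (2), $U-(G,S)-Y_2$ would be a Markov chain, so that

$$
H(U|G,Y_2)\ge H(U|G,S)\ge H(U|V,T).
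$$

The first term of (4) would be nonpositive, contrary to $R^*>0$. So there exist $x_1,\tilde x_1,x_2,s$ with $Q_S(s)>0$ and $W(\cdot|x_1,x_2,s)\ne W(\cdot|\tilde x_1,x_2,s)$.

Add a preamble before block 1, during which the relay always sends $x_2$. To signal 0, the source sends $x_1$. To signal 1, it sends $\tilde x_1$ if the current state is $s$, and $x_1$ otherwise. This defines a binary-input memoryless channel with two different output laws, and hence with positive capacity. The preamble states are independent of $\mathbf g_1$. By Shannon's theorem there is an integer $\kappa$, independent of $n$ and $B$, such that $\kappa n$ uses convey $\mathbf g_1\in(\mathcal V\times\hat{\mathcal S}_R)^n$ with vanishing error probability.

The complete scheme carries at least $nBR$ bits in $n(B+\kappa)$ channel uses, with vanishing error probability. The maps, the agreed indices, $\mathbf g_{B+1}$ and the seeds for the terminals' random draws are independent of the message, the states and the channel noise. Fixing them at values no worse than the average gives a deterministic code, and other lengths are reached by padding. Therefore

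$$
\mathcal C\ge\frac{B}{B+\kappa}\,R .
$$

Letting $B\to\infty$ and $R\uparrow R^*$ proves Theorem 1. $\square$

### E. Analysis of a Special Case

Take $S,\hat S_R,\hat S_D,U_R,U_D$ constant, with $V=X_2$ and $U=X_1$. Then

$$
R^*=\min\{I(X_1;Y_2|X_2),\ I(X_1,X_2;Y_3)\},
$$

which is the DF rate of [4]. Here all three constraints in (3) hold with equality. Such boundary cases need no separate argument, because $R^*$ appears in every instance of (5), so the gap $R^*-R$ supplies all the slack that the proof uses.
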